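# Near-optimal offloading and decoding order for NOMA mobile edge computing

Claude

*Autonomous unpublished manuscript*

## Abstract

When devices offload tasks by non-orthogonal multiple access (NOMA), each transmission slows those decoded before it. The energy and the server capacity that a task needs therefore depend on the other offloading decisions. We give a deterministic polynomial-time approximation scheme (PTAS) that maximizes the energy saved by jointly choosing the offloaded tasks, their subchannels, the decoding orders and the server shares. No deadline or capacity is relaxed.

We assume that all-local execution is feasible and that each device has an explicit list of options whose received powers differ by at most a constant factor. The subchannels must be either identical or constant in number. The scheme uses only monotonicity of savings and demands, so it also gives a PTAS for the generalized incremental knapsack problem.

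Under standard complexity assumptions, the offloading problem has no efficient PTAS. When the decoding order is free, total energy cannot be approximated within any constant factor.

**Keywords:** Mobile edge computing, NOMA, Decoding order, Polynomial time approximation scheme, Incremental knapsack

## Introduction

Mobile edge computing (MEC) lets a device save energy by sending a task to a nearby server. Liu and Liu [1] study devices that hold several tasks, upload by NOMA, and must meet deadlines. They give a PTAS for the energy saved in the selection phase of their algorithm.

Their uplink rates are computed before any decision is made. A device is charged for interference from every device with a larger channel gain, whether or not that device transmits. With these fixed rates, selection is a multiple-choice knapsack problem with a cardinality bound. It even has a fully polynomial scheme (FPTAS), obtained by storing the least server demand for each count and rounded saving.

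In a NOMA uplink, however, only transmitting devices interfere, and the receiver chooses the order in which it cancels them. A slower upload uses more energy. It also leaves less time for computation, so the task needs a larger share of the server. Near a deadline, an arbitrarily small change in interference can make an allocation infeasible, which rules out direct rounding.

We determine whether this coupled problem admits an approximation scheme. Our contributions are as follows.

- We give a deterministic PTAS for the saving that chooses tasks, subchannels, decoding orders and server shares (Theorem 3). It assumes that local execution is feasible and that each device's listed received powers are within a constant factor. It allows any number of identical subchannels, or a constant number of different ones. The task and power model of [1] is a special case.
- As a consequence, the generalized incremental knapsack problem has a PTAS (Corollary 1). The best earlier guarantees that we know are a $(1/2-\epsilon)$-approximation and a quasi-polynomial scheme [2].
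- Even for one subchannel, there is no efficient PTAS unless FPT = W[1] (Theorem 5). For one subchannel and a prescribed order, we obtain the exponent $1/\epsilon+O(1)$, which is optimal up to a constant factor under the Exponential Time Hypothesis (Theorems 4 and 5).
- With a free order, total energy has no constant-factor approximation unless P = NP (Theorem 6). This is why our guarantee concerns the saving.

## Related Work

Much of the analysis of NOMA offloading concerns two users [3]. For many users with binary decisions, Wang et al. [4] use branch and bound, a greedy method and a convex relaxation. Kiani and Ansari [5] cluster users heuristically and then optimize power. The recent framework of Abolhasani et al. [6] fixes the decoding order and leaves its joint optimization to future work. The radio models of these papers differ. Table 1 compares the guarantees of the closest ones.

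**Table 1** Comparison with earlier work

| Reference | Interference depends on decisions | Guarantee in polynomial time |
|---|---|---|
| [1] | No | PTAS for the saving |
| [4], [5] | Yes | No approximation ratio |
| This paper | Yes | PTAS for the saving, under the assumptions above |

The closest algorithmic work is by Faenza, Segev and Zhang [2]. They express generalized incremental knapsack as a sequencing problem and limit the crossings between well-separated groups of weights. Lemma 4 is in that spirit, but it groups by density and allows only constantly many crossings. Aouad and Segev [7] give a PTAS when each profit is an item factor times a time factor. We handle arbitrary profits by first splitting each device into independent copies with bounded ranges of savings.

We also use several established ideas. Guessing a few items and rounding the others is used in [1, 8, 9], and deleting a cheap residue class is the shifting technique [10]. Rounding a time-indexed linear program for many machines follows Im, Li and Moseley [11]. Theorem 5 adapts the reduction of Kulik and Shachnai for two-dimensional knapsack [12].

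### Organization

We first formulate the problem. We then describe the algorithms and prove their properties. The hardness results and the conclusion follow.

## Problem Formulation

### System Model

There are $N$ devices and a single-antenna access point with $M$ subchannels, each of bandwidth $B$ and noise power 1. The server supplies $F$ cycles per second. At most $K\le N$ devices may offload. Every device can meet its deadlines by running all its tasks locally.

Each device has a list of *modes* and uses at most one. A mode $o$ specifies a subchannel, a transmit power $\rho_o$ and a task. The task has $s_o$ bits, $b_o$ cycles, deadline $D_o$ and local energy $E_o$. Let $g_o>0$ be the received power, which is $\rho_o$ times the channel gain.

Let $T$ be the total number of modes, and let $\Gamma$ be the largest ratio between received powers of two modes of one device. The setting of [1] has one mode per task and $M=\Gamma=1$. Subchannels are *identical* if every mode is available on all of them with the same parameters.

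The access point decodes and cancels signals successively. A device is disturbed by those on its subchannel that are decoded after it. If their total received power is $t$, its rate is

$$r_o(t)=B\log_2\Big(1+\frac{g_o}{1+t}\Big).$$

As in [1], the rate is constant during an upload. The saving and the required server share are

$$p_o(t)=E_o-\frac{\rho_os_o}{r_o(t)},\qquad d_o(t)=\frac{b_o}{D_o-s_o/r_o(t)},$$

where $d_o(t)=\infty$ if the last denominator is not positive.

### Mathematical Formulation

List the modes on each subchannel in reverse decoding order. The interference $t_o$ seen by $o$ is then the sum of $g$ over the modes listed before it. We therefore call $g_o$ the *length* of $o$, and $t_o$ its *start*. An allocation consists of $M$ such lists, with at most one mode per device. The problem is

$$\max\sum_o p_o(t_o)\quad\text{s.t.}\quad \sum_o d_o(t_o)\le F,\quad \text{at most } K \text{ modes are used}. \tag{1}$$

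Our algorithms need only that $p_o$ is nonincreasing and that $d_o$ is nonnegative and nondecreasing. We call any instance of (1) with these properties *monotone*. Deleting a mode preserves feasibility and does not decrease any other saving. We may thus replace $p_o$ by $\max(p_o,0)$ and delete the modes with zero saving at the end.

Discard every mode that is infeasible by itself, and let $P=\max_o p_o(0)$. Then $P\le \mathrm{OPT}$, and we may assume $P>0$.

Lengths are rational. Running times count arithmetic operations, comparisons and evaluations of $p_o$ and $d_o$. If these functions have rational values computable in polynomial time, as with a table of rates, the bounds are also polynomial in the bit model.

## Allocation Algorithms

Fix an integer $q\ge3$. For a finite set $\mathcal S$ of positive numbers, the *grid* $\mathcal G(\mathcal S)$ consists of all numbers

$$x_1+\dots+x_k+\frac{a\,x}{T},\qquad 0\le k<q,\quad x_1,\dots,x_k,x\in\mathcal S,\quad a\in\{0,\dots,T^2\}.$$

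It has at most $(|\mathcal S|+1)^q(T^2+1)$ points. To *lay out a list on the grid*, start its first item at 0, and round the end of each item up to the grid to obtain the next start. We write $\mathcal G$ for the grid of the mode lengths.

### PTAS-ORDER: Allocation for Few Subchannels

**Algorithm 1** PTAS-ORDER

1. For every choice of demand caps, form the tickets.
2. For every pair of residues $\alpha,\beta$ modulo $q$, form the clones and classes.
3. Find a plan of maximum value among those generated by the dynamic program.
4. Keep only the most valuable ticket of each device.
5. Return the best allocation over all choices in Steps 1 and 2.

**Tickets.** Choose fewer than $q$ caps $c_1,c_2,\dots$ from the numbers $d_o(\tau)$, $\tau\in\mathcal G$, with sum at most $F$. Put

$$u=\frac{P}{qT},\qquad \omega=\frac{F-\sum_h c_h}{T(T+1)}.$$

A *ticket* consists of a mode $o$, a *value* $\pi\in\{1,\dots,qT\}$, and either a cap $c_h$ or an integer *charge* $a\in\{0,\dots,T(T+1)\}$. It has the length and subchannel of $o$. It is *valid at* $t$ if $p_o(t)\ge\pi u$ and $d_o(t)$ is at most $c_h$ or $a\omega$, respectively. A ticket valid at $t$ is valid at every smaller start.

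A set of tickets is *affordable* if it has at most $K$ members, uses each cap at most once, and has total charge at most $T(T+1)$. A *plan* is an affordable set, arranged in lists so that every ticket is valid at its start. A plan with distinct devices is a feasible allocation, and it saves at least $u$ times its value.

**Clones.** Delete the tickets with $\lfloor\log_q\pi\rfloor\equiv\alpha\pmod q$. The remaining exponents form runs of consecutive integers. The tickets of one device in one run form a *clone*. Values in a clone are within a factor $q^q$. Values in different clones of one device differ by a factor greater than $q$. The dynamic program treats clones as different devices.

**Classes.** The *density* of a ticket is its value divided by its length. Put $\Lambda=\Gamma q^{q+2}$, so that densities in a clone are within a factor $\Lambda/q^2$. Give each clone the exponent $\lfloor\log_\Lambda\delta\rfloor$, where $\delta$ is its least density. Delete the clones whose exponent is $\beta$ modulo $q$.

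The nonempty runs of remaining exponents define *classes*, numbered $1,2,\dots$ by decreasing density. They have two properties.

- **(A)** Densities in one class are within a factor $\Theta=\Lambda^q$.
- **(B)** For $b<c$, every density in class $b$ is at least $q^{2(c-b)}$ times every density in class $c$.

**Dynamic program.** An *entry* is either a single ticket or a *batch*. A batch has $a\le 8qT^2$ units, each of length $e=g_o/(8qT)$ for some mode $o$, and its length is $ae$. A ticket of length $g$ occupies $\lceil g/e\rceil$ units. Let $\mathcal G'$ be the grid of all possible entry lengths. Let

$$L=O\big(q\log(q\Theta)\big)=O(q^3\log q+q^2\log\Gamma)$$

be the bound from Lemma 5 below.

Classes are processed in order. A state records:

- the next start on each subchannel, which is a point of $\mathcal G'$;
- the set $U$ of clones already used from unprocessed classes, with $|U|\le Mq$;
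- the total value, ticket count, total charge and set of used caps.

To process class $c$, choose at most $L$ entries for each subchannel and continue its layout on $\mathcal G'$. Each single ticket must belong to that subchannel and be valid at its start. The single tickets must come from distinct clones outside $U$, of classes at least $c$.

Every other clone of class $c$ outside $U$ may put one ticket into a batch on that ticket's subchannel. The ticket must be valid at the *end* of the batch. An inner table processes these clones one at a time, recording the occupied units of every batch and the four totals above. We retain the outcomes that are affordable and overfill no batch. We then update $U$ and store one plan for each reachable state.

### PTAS-MANY: Allocation for Many Identical Subchannels

Suppose that the subchannels are identical and $M>q^5$. Here a mode does not name a subchannel.

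**Algorithm 2** PTAS-MANY

1. Enumerate the sets $A$ of at most $q^4$ modes that are feasible when each has its own subchannel. Record these allocations.
2. Let $M',K',F'$ be the resources left by $A$, and put $\hat p=\min_{o\in A}p_o(0)$. If $|A|=q^4$, $K'\ge q^3$ and $\hat p>0$, solve the linear program below.
3. Round its solution with every seed, and add the result to $A$.
4. Return the best allocation found.

The program has a variable $x_{o\tau}\ge0$ for each mode $o$ of a device unused by $A$, and each $\tau\in\mathcal G$ with $d_o(\tau)\le F'/q^3$. This pair represents the interval $[\tau,\tau+g_o)$.

Its objective coefficient is $\min(p_o(\tau),\hat p)$, rounded down to a multiple of $\hat p/T$. Its weight is $d_o(\tau)/F'$, rounded down to a multiple of $1/(qT)$, or 0 if $F'=0$. We maximize subject to the following constraints.

- The variables of each device sum to at most 1.
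- The variables whose intervals cover any one grid point sum to at most $M'$.
- All variables sum to at most $K'$, and their weighted sum is at most 1.

For the rounding, take the least prime $\ell$ exceeding both $N$ and the number of variables. Each device samples at most one pair. The probability of $(o,\tau)$ is $(1-3/q)x_{o\tau}$, rounded down to a multiple of $1/\ell$. Device $i$ draws its sample using the value at $i$ of a random polynomial of degree at most two over $\mathbb Z_\ell$. The samples are therefore 3-wise independent, and there are $\ell^3$ seeds.

Keep a sampled pair if the whole sample passes three tests: it has at most $K'$ pairs, its demand is at most $F'$, and it covers this pair's start at most $M'$ times. Assign the kept intervals greedily, from left to right, to $M'$ subchannels without overlap. Then close the gaps.

### Properties

**Lemma 1** *Let $Q_1,Q_2,\dots$ be sets of at most $q$ items with nonnegative weights. Suppose that the sets containing any given item are consecutive. Then some set of items, of at most $1/q$ of the total weight, meets every $Q_i$ of size $q$ exactly once. It can be chosen inside $\bigcup_i Q_i$.*

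***Proof*** Process the sets in order. Give each new item one of $q$ colors not used in the current set. Every set then has distinct colors. Take the lightest color. □

**Lemma 2** *Consider a list of at most $T$ items with lengths in $\mathcal S$ and nonnegative weights. We can delete at most $1/q$ of the weight so that, when the survivors are laid out on $\mathcal G(\mathcal S)$, none starts later than in the original list.*

***Proof*** A list of fewer than $q$ items needs no rounding. Otherwise, for $i\ge q$, let $Q_i$ be the $q$ longest of the first $i$ items, with ties broken by position. Delete the set given by Lemma 1.

Let $z_i$ be the deleted member of $Q_i$, and let $m_i$ be the least length in $Q_i$. The numbers $m_i$ are nondecreasing. Let $S_i$ be the total length of the first $i$ items, and put $W_i=S_i-g(z_i)$, where $g(\cdot)$ denotes length. For $i>q$, if item $i$ survives, then $z_i=z_{i-1}$ and $W_i=W_{i-1}+g(i)$. If it is deleted, then $z_i=i$ and $W_i=S_{i-1}\ge W_{i-1}$.

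Let $\tau_i$ be the next grid start after the first $i$ items have been processed. For $i\le q$ no rounding occurs, so $\tau_i\le S_i$ and $\tau_q=W_q$. We claim that

$$\tau_i\le W_i+i\,m_i/T\qquad(i\ge q).$$

By induction, the number rounded at step $i$ is at most $W_i+(i-1)m_i/T$. This bound is the total length of $Q_i\setminus\{z_i\}$ plus a number in $[0,Tm_i]$. Hence a grid point lies at most $m_i/T$ above it, which proves the claim. Since $g(z_i)\ge m_i$, we obtain $\tau_i\le S_i$. □

**Lemma 3** *For some choice of caps, there is a plan with distinct devices and value at least $(1-3/q)\mathrm{OPT}/u$.*

***Proof*** Apply Lemma 2 to each list of an optimal allocation, with the original savings as weights. Assign each survivor its demand at its grid start. These assigned demands sum to at most $F$, and they bound the actual demands from above.

If fewer than $q$ modes survive, make every assigned demand a cap. Otherwise, take the $q$ largest demands, delete the mode of least saving among them, and make the other $q-1$ demands caps. This loses at most $\mathrm{OPT}/q$.

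Let $S$ be the sum of the uncapped demands that remain. The deleted demand is at least $S/T$, so

$$\omega T(T+1)\ge S(1+1/T).$$

Give an uncapped demand $d$ the charge $\lceil d/\omega\rceil$. The charges sum to at most $S/\omega+T\le T^2+T$. If $\omega=0$, these demands are zero and receive charge zero.

Finally, divide the original savings by $u$, round down, and delete the modes of value zero. This loses at most $Tu\le\mathrm{OPT}/q$. □

The next lemma shows that the classes can be processed almost in order.

**Lemma 4** *From one list of a plan, we can delete at most $2/q$ of the value and reorder the survivors without increasing any start. The result splits into consecutive, possibly empty, segments, one per class, such that:*

1. *segment $c$ contains only tickets of classes at least $c$;*
2. *segments $1,\dots,c$ together contain fewer than $q$ tickets of classes greater than $c$.*

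***Proof*** Let the list have $n\ge1$ tickets. Let $V_c$ be the total length of its tickets of classes at most $c$. Call a ticket of class greater than $c$ *$c$-long* if its length is at least $V_c$, and *$c$-short* otherwise.

Let $x_c$ be the least $x\ge0$ such that the first $x$ tickets include either $q$ tickets that are $c$-long, or $c$-short tickets of total length at least $V_c$. If there is no such $x$, put $x_c=n$. All these definitions refer to the original list.

*Deletion.* For every $c$, delete the $c$-short tickets among the first $x_c$. Their total length is at most $2V_c$. Let $\Pi_b$ be the value of class $b$ in the list. By (B), the deleted value is at most

$$\sum_c\sum_{b\le c}2\Pi_b\,q^{-2(c+1-b)}\le\frac{2}{q^2-1}\sum_b\Pi_b\le\frac1q\sum_b\Pi_b .$$

Next, let $Q_c$ consist of the first $q$ tickets that are $c$-long, or all of them if there are fewer. The set of $c$-long tickets shrinks as $c$ grows. A member of $Q_c$ therefore stays in the later sets until it ceases to be long, and it never returns. Delete the set given by Lemma 1, losing at most another $1/q$ of the value.

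Two facts now hold for the first $x_c$ positions. Fewer than $q$ tickets of classes greater than $c$ survive there. Also, if $x_c<n$, the deleted length there is at least $V_c$.

*Reordering.* Put $y_0=0$ and $y_c=\min_{c'\ge c}x_{c'}$. These numbers are nondecreasing, and the last is $n$. Segment $c$ begins with the survivors of classes at least $c$ in positions $(y_{c-1},y_c]$, in their original order. It ends with the survivors of class $c$ in positions beyond $y_c$, which we call *moved*. Each survivor is placed exactly once. Property 1 is immediate, and property 2 follows from $y_c\le x_c$.

It remains to check the starts. Consider a survivor from position $i$. Only moved tickets can overtake it. If any do, let $b$ be their largest class, so that their total length is at most $V_b$.

The construction gives $y_b<i$. Moreover, $y_b=x_{c'}$ for some $c'\ge b$, and $x_{c'}<n$. Thus a length of at least $V_{c'}\ge V_b$ was deleted before position $i$. The survivor does not start later. □

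**Lemma 5** *After deleting at most $2/q$ of its value, a segment can be arranged in at most $L=O(q\log(q\Theta))$ entries. When these are placed consecutively from the old start of the segment:*

1. *no single ticket starts later than before;*
2. *each batch ends no later than the old start of any of its tickets;*
3. *the segment ends no later than before.*

***Proof*** Consider segment $c$. Its fewer than $q$ tickets from later classes become single entries. Let $v$ be the total length of its class-$c$ tickets. We may assume $v>0$. Put $\theta=v/(5q^2\Theta)$.

The *scale* of a class-$c$ ticket of length $g$ is $\lfloor\log_2g\rfloor$. Number the tickets of each scale in order. The first $q$ are *leaders*, and the others are *followers*. For a ticket $z$, let $R(z)$ be the total length of the followers before it in the original segment.

*First deletion.* Delete the class-$c$ tickets whose numbers lie in the least valuable residue class modulo $q$. Suppose that $k>q$ tickets of scale $j$ precede $z$. At least $(k-q)/q$ of them are deleted, each of length at least $2^j$. The followers among them have total length at most $(k-q)2^{j+1}$. Summing over scales gives

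$$\text{deleted length before }z\ \ge\ R(z)/(2q). \tag{2}$$

*Second deletion.* Delete the leaders shorter than $\theta$, whose total length is at most $4q\theta$. Also delete the followers with $R(z)+g(z)\le\theta$. Together these have length at most $5q\theta=v/(q\Theta)$. By (A), they carry at most $1/q$ of the value.

*Entries.* Call the numbers $\theta(1+1/(8q))^j$, $j\ge0$, *marks*. There are $O(q\log(v/\theta))$ marks up to $v$. Each surviving leader becomes a single entry. So does each surviving follower whose interval $[R(z),R(z)+g(z)]$ contains a mark.

The interval of every other surviving follower lies between two consecutive marks. Form a batch from each maximal consecutive stretch of these followers lying between the same two marks. There are at most $q(\log_2(v/\theta)+2)$ surviving leaders and at most two single followers per mark. Hence the number of entries is $O(q\log(q\Theta))$.

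For each batch, take the unit $e=g_{\max}/(8qT)$, where $g_{\max}$ is the length of its longest ticket. Give the batch exactly the units that its tickets occupy. This is at most $8qT^2$ units, and it increases their total length by a factor of at most $1+1/(8q)$.

Consider an entry with first ticket $z$. The enlargement of earlier batches delays it by at most $R(z)/(8q)$. If it is a batch, its tickets have total length at most $R(z)/(8q)$, so its own length is at most $R(z)/(4q)$. By (2), the deletions cover both amounts. This proves properties 1 and 2. The same estimate at the end of the segment proves property 3. □

**Theorem 1** *On every monotone instance, PTAS-ORDER returns a feasible allocation with saving at least $(1-11/q)\mathrm{OPT}$. Its running time is $(qT)^{O(ML)}$.*

***Proof*** In a stored solution, order each batch arbitrarily and close all gaps. Every ticket then starts no later than the point at which its validity was checked. The result is therefore a plan with distinct clones.

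Step 4 makes the devices distinct, so the output is feasible. Successive values belonging to one device differ by a factor greater than $q$. Hence Step 4 keeps at least a fraction $1-1/q$ of the value.

For the ratio, start with the plan from Lemma 3. Some choice of $\alpha$ deletes at most $1/q$ of its value, and then some choice of $\beta$ does the same. Apply Lemma 4 to each list and Lemma 5 to each segment. Finally, apply Lemma 2 to the list of entries on each subchannel, using the grid $\mathcal G'$ and the entries' values as weights.

In the resulting layout, each single ticket is valid at its start and each batched ticket is valid at the end of its batch. Each segment has at most $L$ entries. After class $c$, fewer than $Mq$ clones of later classes have been used. Thus the layout describes a sequence of transitions of the dynamic program.

The losses are $3/q$ from Lemma 3, $2/q$ from the residues, $2/q$ from each of Lemmas 4 and 5, $1/q$ from the last use of Lemma 2, and $1/q$ from Step 4. They sum to $11/q$.

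There are $(qT)^{O(q^2)}$ choices of caps and residues. For each choice, there are $(qT)^{O(1)}$ tickets and classes, and $(qT)^{O(Mq)}$ states. The choices of entries and the inner table both have size $(qT)^{O(ML)}$. This gives the running time. □

**Theorem 2** *On every monotone instance with $M>q^5$ identical subchannels, PTAS-MANY returns a feasible allocation with saving at least $(1-10/q)\mathrm{OPT}$. Its running time is $(qT)^{O(q^4)}$.*

***Proof*** The three tests ensure that the greedy assignment succeeds and that the limits hold. Closing gaps only decreases starts, so the output is feasible.

If an optimal allocation has at most $q^4$ modes, Step 1 finds an optimum. Otherwise, let $A$ consist of its $q^4$ modes of largest saving, and let $\mathrm{OPT}_A$ be their saving in that allocation. Every other mode in it saves at most $\hat p$. Since $A$ alone is feasible, $\hat p\le\mathrm{OPT}/q^4$. If $K'<q^3$ or $\hat p=0$, then $A$ alone loses at most $\mathrm{OPT}/q$.

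In the remaining case, remove $A$ from the optimum and perform three deletions. First empty the $q^4$ subchannels of least saving. Then apply Lemma 2 to every other subchannel. Finally, delete the fewer than $q^3$ modes whose demand at their grid start exceeds $F'/q^3$. Each deletion loses at most $\mathrm{OPT}/q$ of the original savings. The survivors give a feasible solution of the linear program, so its value satisfies

$$\mathrm{LP}\ge\mathrm{OPT}-\mathrm{OPT}_A-3\,\mathrm{OPT}/q-\hat p .$$

Condition on one pair being sampled. The other devices remain pairwise independent. Normalize the limit in any of the three tests to 1; the demand test is automatic if $F'=0$. Each pair contributes at most $q^{-3}$. The contribution of the other devices has mean at most

$$(1-3/q)(1+1/q)\le1-2/q,$$

where the factor $1+1/q$ accounts for the rounded weights. Its variance is at most $q^{-3}$. Failure requires a deviation of at least $1/q$, which has probability at most $1/q$ by Chebyshev's inequality.

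Each sampled pair is therefore kept with probability at least $1-3/q$. Rounding the probabilities loses at most $\hat p$. Some seed thus saves at least

$$\mathrm{OPT}_A+(1-3/q)^2\,\mathrm{LP}-\hat p\ \ge\ (1-10/q)\mathrm{OPT}.$$

There are $(T+1)^{O(q^4)}$ sets $A$. Each gives a linear program and a set of seeds of size $(qT)^{O(q)}$. □

**Definition 1** A *PTAS* returns, for each fixed $\epsilon>0$, a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$ in polynomial time. It is *efficient* if its running time on an instance $I$ is $f(\epsilon)|I|^{O(1)}$ for a computable function $f$.

**Theorem 3** *For every constant $\Gamma$, monotone instances of (1) have a deterministic PTAS if $M$ is constant or if the subchannels are identical. For identical subchannels, the exponent is polynomial in $1/\epsilon$ and $\log\Gamma$ and does not depend on $M$.*

***Proof*** Take $q=\lceil11/\epsilon\rceil$. Use Theorem 2 if the subchannels are identical and $M>q^5$. Otherwise use Theorem 1. □

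In the *generalized incremental knapsack problem*, items have weights $w_i>0$ and periods have capacities $W_1\le\dots\le W_m$. Inserting item $i$ in period $j$ earns $p_{ij}\ge0$. The items inserted by period $j$ must weigh at most $W_j$.

**Corollary 1** *The generalized incremental knapsack problem has a deterministic PTAS.*

***Proof*** We use the sequencing formulation of [2]. Take one subchannel, zero demands and $K=N$. Item $i$ is a device with one mode, of length $w_i$ and saving

$$p_i(t)=\max\big(\{0\}\cup\{p_{ij}:t+w_i\le W_j\}\big).$$

Listing a knapsack solution by insertion period gives an allocation of at least the same value. Conversely, insert each item of positive saving in a period attaining its maximum. All items inserted by period $j$ end by $W_j$ in the list, so they fit. Theorem 3 applies with $\Gamma=1$. □

The same theorem covers continuous power control when rates come from a finite list.

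**Corollary 2** *Suppose that each mode prescribes a rate, and the device uses the least power attaining that rate, subject to a power limit. If the rates of each device are within a constant factor, the saving has a PTAS for identical or constantly many subchannels.*

***Proof*** Use the rate $r_o$ as the length. If the preceding rates sum to $t$, induction shows that noise plus interference equals $2^{t/B}$. The required received power is $(2^{r_o/B}-1)2^{t/B}$, so the saving is nonincreasing in $t$. The demand is constant while the power limit holds, and we define it as $\infty$ beyond that point. The instance is monotone. □

**Theorem 4** *For one subchannel and a prescribed decoding order, monotone instances have a PTAS with running time $(T+1)^{1/\epsilon+O(1)}\epsilon^{-O(1)}$, for arbitrary $\Gamma$.*

***Proof*** Take $q=\lceil1/\epsilon\rceil+1$. Process the devices in reverse decoding order, laying out the chosen modes on $\mathcal G$. Evaluate savings and demands at the grid starts, and round savings down to multiples of $P/(q^2T)$. For each count, rounded total saving and next start, store the least total demand.

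Lemma 2 preserves the order, so the best feasible table entry has ratio at least $1-1/q-1/q^2\ge1-\epsilon$. The table has $|\mathcal G|(qT)^{O(1)}$ entries. □

## Hardness Results

Both reductions use the rate $r_o(t)$ of the system model, one subchannel, and one task per device. The bandwidth, all transmit powers and all deadlines equal 1. A feasible upload therefore uses less than one unit of energy. Bits and cycles are rational, and a change of units makes them integral.

Local energy has the form $\kappa f^2b$ used in [1], where $f$ is the device's speed. For a sufficiently large $E$, we choose the speeds so that every local energy lies in $[E,E+1]$ and every local deadline is met.

Given positive integers $Z$ and $\mu$, put $x=1/(4Z+4)$. The *monitor* is a device with received power $G=(2^\mu-1)(Z+3/2)$, with $\mu$ bits and with $x/(8\mu)$ cycles. Its rate at interference $Z+1/2$ is exactly $\mu$, so it is infeasible at interference $Z+1$ or more. At interference at most $Z$, its rate is at least $\mu+\log_2(1+x)\ge\mu+x$. Its demand is then at most $1/4$.

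We use the problem of deciding whether some $k$ of the integers $a_1,\dots,a_n\in[1,Z]$ sum to $Z$. It is W[1]-hard with parameter $k$ [13]. Under the Exponential Time Hypothesis (ETH), it has no $n^{o(k)}$-time algorithm, even for numbers of $O(k\log n)$ bits [14].

**Theorem 5** *Let $M=\Gamma=1$, with either a free order or decoding by decreasing received power. The saving has no efficient PTAS unless FPT = W[1]. Under ETH, it has no PTAS with running time $|I|^{o(1/\epsilon)}$.*

***Proof*** Put $C=(k+1)Z$ and $s=1/(8kC(Z+1))$. Item device $i$ has received power $a_i$, $s$ bits and $C-a_i$ cycles. Add a monitor, taking the least $\mu$ with $G\ge2Z/s$. Set $K=k+1$ and $F=kC-Z+1/2$.

Suppose that $k$ numbers sum to $Z$. List their devices by increasing power, followed by the monitor. Each item has rate at least $1/(Z+1)$ and upload time at most $1/(8kC)$. The items need at most $kC-Z+1/4$, and the monitor needs at most $1/4$. Thus $k+1$ devices can offload.

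Conversely, suppose that $k+1$ devices offload. Any $k+1$ items need at least $(k+1)(C-Z)=kC>F$, so the monitor is used. An item listed after it has rate at most $2Z/G\le s$ and is infeasible. All $k$ items therefore precede the monitor, and their numbers sum to at most $Z$. The server constraint forces this sum to be at least $Z$.

For $E\ge4k+4$, the optimum is at least $(k+1)(E-1)$ in a yes-instance and at most $k(E+1)$ otherwise. An approximation with $\epsilon=1/(2k+2)$ distinguishes these cases. □

**Theorem 6** *Let $M=\Gamma=1$ and let the decoding order be free. Deciding whether all devices can offload is NP-hard. Unless P = NP, total energy cannot be approximated in polynomial time within any constant factor, or even within $2^N$.*

***Proof*** Take a Subset Sum instance with positive integers $a_i$ of sum $S$ and target $Z\le S$. Create a monitor with $G\ge C_0S^2$, where $C_0$ is a sufficiently large constant. Choose a rational $\lambda$ within $1/G$ of $1/\ln2$. Item $i$ has received power $a_i$, $a_i$ cycles and $a_i\lambda/(2G)$ bits. Set $K=N$ and $F=2S-Z+1/2$.

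An item listed before the monitor has rate at least $a_i/(S+1)$, so its upload time is $O(S/G)$. An item listed after it has rate $(1+O(S/G))\,a_i/(G\ln2)$, so its upload time is $1/2+O(S/G)$.

Suppose that all devices offload, and let $Y$ be the sum of the numbers listed before the monitor. The items' total demand is $2S-Y$ up to an error $O(S^2/G)$, which is at most $1/8$ by the choice of $C_0$. The monitor requires $Y\le Z$, and the server requires $Y\ge Z$. If $Y=Z$, all constraints hold. Hence all devices can offload exactly when some subset sums to $Z$.

In that case, total energy is less than $N$. Otherwise it is at least $E$. Choosing $E$ larger than $N$ times the proposed approximation factor proves the claim. □

## Conclusion and Future Work

Energy saving in multi-task NOMA offloading admits a PTAS even when interference depends on the decisions and the decoding order is part of the solution. The result assumes feasible local execution, a bounded range of received powers per device, and identical or constantly many subchannels. Under standard assumptions, it cannot be strengthened to an efficient PTAS or, with a free order, to a constant-factor guarantee on total energy.

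The exponent for a free order is large, and we make no claim about practical running time. For one subchannel and constant $\Gamma$, it is $O(\epsilon^{-3}\log(1/\epsilon))$, while ETH excludes $o(1/\epsilon)$. Closing this gap and treating multi-antenna receivers remain open.

#### Abbreviations

MEC: Mobile edge computing; NOMA: Non-orthogonal multiple access; PTAS: Polynomial time approximation scheme; FPTAS: Fully polynomial time approximation scheme; ETH: Exponential Time Hypothesis.
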